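# The Bit Cost of Safe Kernels: A Sharp Robustness Threshold for Resilient Multi-Dimensional Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe-kernel algorithms keep the benign agents exactly inside the convex hull of their initial states. In real arithmetic they reach consensus in $\mathbb R^d$ on every $((d+1)F+1)$-robust network in which each benign agent has at most $F$ faulty neighbors. This paper determines when they can do so with numbers of polynomial length. We study *kernel protocols*: each agent holds a point or a polytope with explicit rational vertices, and selects the next one, by any means, inside the safe kernel of what it receives. For fixed $d\ge3$ and $F\ge1$, polynomial word length is attainable by a kernel protocol on all $r$-robust networks if and only if $r\ge(2d-1)F+1$. Below this threshold, there are undirected networks with $N$ agents and constant-length initial states on which every kernel protocol needs words of $2^{\Omega(N/F)}$ bits before the disagreement decreases at all. These networks satisfy the known sufficient condition. At the threshold, we give a protocol in which agents share a clock, know bounds on $N$ and on the input length, and exchange one simplex per step. It reaches $\varepsilon$-agreement with polynomially many steps and transmitted bits.

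## 1. Introduction

A resilient consensus protocol must bring the benign agents of a network to a common state although some agents lie. For scalar states, it suffices to discard extreme values and average the rest (Dolev et al., 1986; LeBlanc et al., 2013). Quantized versions of this idea are also available (Dibaji et al., 2018).

For vector states, one asks that the benign agents never leave the convex hull of their initial states. The usual tool is the set of points that remain in the convex hull of the received values whichever $F$ of them are deleted. Mendes and Herlihy (2013) and Vaidya and Garg (2013) used it on complete networks, and Vaidya (2014) on incomplete ones. Yan et al. (2019) call it the *safe kernel* and state that $((d+1)F+1)$-robustness suffices for consensus; Yan et al. (2020) prove this for a lighter variant. Related algorithms use Tverberg points (Park and Hutchinson, 2017) or centerpoints (Abbas et al., 2022). Yan et al. (2019) interpret the linear dependence on $d$ as a trade-off between communication cost and security.

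These analyses count a real vector as one message. However, a safe point is generally an intersection of flats, and its coordinates may be several times longer than those of the data. Dufay et al. (2026) bound the factor by $4d^2$ for one application, and limit the number of successive applications in their protocol for complete networks. Dutta and Pisula (2026) meet the same growth when iterating Tverberg points, and truncate at the price of a small error. For an iterative consensus algorithm, the one-step bound allows exponential growth, while truncation gives up exact validity. Is the growth real, and can a better choice of safe points prevent it?

We answer both questions for kernel protocols, a class that contains the iterative algorithms above and also allows polytope-valued states.

1. Let $d\ge3$. On some $((2d-1)F)$-robust networks, every kernel protocol needs exponentially long words (Theorem 3). Memory, randomness and knowledge of the topology do not help. As $(2d-1)F\ge(d+1)F+1$, the known condition does not guarantee that the existing algorithms can be run exactly with polynomially many bits.
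2. Let $d\ge2$ be fixed. On every $((2d-1)F+1)$-robust network, a protocol that exchanges simplices converges with polynomially many bits (Theorem 2). The degree of the polynomial depends on $d$.

In three dimensions, for example, the threshold is $5F+1$, whereas $4F+1$ suffices in real arithmetic. To our knowledge, neither a superpolynomial lower bound nor this threshold was known.

Several ideas are borrowed. Repeated squaring by incidences is the mechanism behind the exponential coordinates of Goodman et al. (1989). Here every new point must lie on $d-1$ independent segments at once, which we arrange with de Casteljau's identity for quadratic curves. Polytope-valued consensus is due to Tseng and Vaidya (2013). The count behind Lemma 5 is that of Steinitz's theorem; see Bárány et al. (1982) for quantitative versions and De Loera et al. (2015) for an arithmetic application. The additional point needed here is that thickness degrades only linearly within each dimension.

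*Notations:* $\operatorname{Conv}$ and $\operatorname{aff}$ denote convex and affine hulls, and $x_p$ is the $p$-th entry of $x$. A *ball of a flat* is a Euclidean ball inside that flat, of the same dimension. Constants in $O_d(\cdot)$ depend only on $d$.

## 2. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph, and let $\mathcal N_i$ be the neighborhood of agent $i$.

**Definition 1** (LeBlanc et al., 2013). $\mathcal G$ is *$r$-robust* if, for any two disjoint nonempty subsets of $\mathcal V$, one of them contains an agent with at least $r$ neighbors outside that subset.

For a finite multiset $\mathcal A$, the safe kernel $\Psi(\mathcal A,F)$ is the intersection of the convex hulls obtained by deleting $F$ elements.

**Lemma 1** (see Yan et al., 2019). *If $\mathcal A$ consists of at least $(a+1)F+1$ points of an $a$-dimensional flat, then $\Psi(\mathcal A,F)\ne\varnothing$.*

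Indeed, any $a+1$ of the hulls share an element of $\mathcal A$, so Helly's theorem applies.

For a finite alphabet $\Pi$, a *line* $\ell$ in $\Pi^h$ is a word of length $h$ over $\Pi\cup\{*\}$ with at least one star. Its members are the words $\ell(\pi)$, $\pi\in\Pi$, obtained by replacing every star with $\pi$.

**Theorem 1** (Hales and Jewett, 1963). *For every finite $\Pi$ there is an $h$ such that every two-coloring of $\Pi^h$ has a monochromatic line.*

## 3. Problem Formulation

There are $N$ agents, operating in synchronous steps. Agent $i$ has the state $x^i(k)\in\mathbb R^d$. The initial states belong to the grid
$$\mathbb G=[0,1]^d\cap2^{-b}\mathbb Z^d .$$
Two properties are required of the benign agents.

1. *Agreement:* their states converge to a common point. They are in *$\varepsilon$-agreement* when their states differ by at most $\varepsilon$ in every entry.
2. *Validity:* their states always lie in the convex hull of their initial states.

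### 3.1 Attack model

Let $F\ge1$. In the *$F$-local* model, each benign agent has at most $F$ faulty neighbors. The *$F$-total* model is the special case with at most $F$ faulty agents altogether. Faulty agents may collude and may send different data to different neighbors. Our upper bound holds in the first model and our lower bound in the second, so both results hold in both.

### 3.2 Kernel protocols and word length

**Definition 2.** In a *kernel protocol*, each benign agent $i$ holds a polytope $P^i(k)\ni x^i(k)$, with $P^i(0)=\{x^i(0)\}$. It receives a polytope $P^j(k)$ from each neighbor $j$, arbitrary if $j$ is faulty, and selects
$$P^i(k+1)\subset\Gamma^i(k):=\bigcap_{S\subset\mathcal N_i,\ |S|\le F}\operatorname{Conv}\Big(P^i(k)\cup\bigcup_{j\in\mathcal N_i\setminus S}P^j(k)\Big).\tag{1}$$
No restriction is placed on how the selection is made.

Let $\Omega(k)$ be the convex hull of the polytopes of the benign agents. Taking $S$ to be the set of faulty neighbors gives the following.

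**Proposition 1** (Validity). *In every kernel protocol, $\Gamma^i(k)\subset\Omega(k)$ for each benign $i$. Hence $\Omega(k+1)\subset\Omega(k)$.*

**Remark 1.** When all polytopes are points, $\Gamma^i(k)$ is a convex set containing $x^i(k)$ and the safe kernel of the received states. Thus the algorithm of Yan et al. (2019) is a kernel protocol for any choice of weights.

More generally, suppose that a rule uses only the time and the current local states, and guarantees $\Omega(k+1)\subset\Omega(k)$ from every configuration. Then it satisfies (1). To see this, consider the configuration in which $S$ is the faulty set and every non-neighbor of $i$ is at $x^i(k)$. Vaidya (2014) uses the same observation.

**Definition 3.** The *word length* of a point $z$ is $\log_2D$, where $D$ is the least positive integer with $Dz\in\mathbb Z^d$. It is infinite if $z$ is irrational. The word length of a polytope is the largest word length of its vertices.

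A point with $B$ binary digits per entry has word length at most $B$. Conversely, writing the entries of $z$ as fractions takes at least as many bits as the word length of $z$.

## 4. A Resilient Consensus Strategy with Short Words

Let $d\ge2$. The agents know $d$, $F$, $b$, the time $k$, and a bound $n\ge N$. They know nothing else about the topology. Put
$$H=(d+1)!\,3^d\,2^{db},\qquad \Lambda(k)=\lceil\log_2(12nH)\rceil+k,\qquad c=4d+2,$$
and define, for $0\le a\le d$,
$$\delta_a(k)=2^{-\Lambda(k)(c(k+1))^a},\qquad B(k)=2\Lambda(k)\,(c(k+1))^d .$$
The numbers $\delta_a(k)$ decrease in both $a$ and $k$, and $2^{-B(k)}=\delta_d(k)^2$. Moreover, $1/\delta_0(k)$ is at least each of $H$, $12d$ and $d^22^b$. Since $(k+2)^a\ge(k+1)^a+(k+1)^{a-1}$, we also have
$$\delta_a(k+1)\le\delta_a(k)\,\delta_{a-1}(k)^{4d+2}\qquad(a\ge1).\tag{2}$$

**Definition 4.** A *grid flat* is the affine hull of a nonempty subset of $\mathbb G$. A *$k$-piece* is a simplex $P\subset[0,1]^d$ such that:

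1. its vertices lie in $2^{-B(k)}\mathbb Z^d$;
2. $\operatorname{aff}P$ is a grid flat;
3. if $a=\dim P\ge1$, then $P$ contains a ball of $\operatorname{aff}P$ of radius $\delta_a(k)$.

Time is divided into *epochs* $m=0,1,\dots$ of $6dn$ steps. Each epoch consists of $6d$ *blocks* of $n$ steps, one for each pair $(p,o)\in\{1,\dots,d\}\times\{0,\dots,5\}$. During block $(p,o)$ of epoch $m$, set
$$W=(3/4)^m,\qquad \mathcal T=W\,(o/3+2\mathbb Z).$$

> **Algorithm 1** (benign agent $i$ at time $k$)
>
> 1. Send the vertices of $P^i(k)$ to all neighbors. Receive from each neighbor at most $d+1$ points of $[0,1]^d\cap2^{-B(k)}\mathbb Z^d$, and take their convex hull. Replace a missing or malformed message by $\{0\}$.
> 2. Among the $(k+1)$-pieces $P\subset\Gamma^i(k)$, choose as $P^i(k+1)$ one that minimizes $\max_{x\in P}\operatorname{dist}(x_p,\mathcal T)$.
> 3. Let $x^i(k+1)$ be any vertex of $P^i(k+1)$.

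**Remark 2.** A piece tells the neighbors how much room there is for rounding, and in which directions. Its affine hull is always spanned by points as short as the inputs. Step 2 is a search over a finite set. We bound the number of steps and of transmitted bits, and make no claim about the cost of this search.

## 5. Algorithm Analysis

### 5.1 Realizability

An initial state is a $0$-piece, every $k$-piece is a $(k+1)$-piece, and $P^i(k)\subset\Gamma^i(k)$. Hence Step 2 always has a candidate. The following two lemmas will supply better ones. We write $\delta_a$ for $\delta_a(k)$ when $k$ is fixed.

For an affine function $f$ on a grid flat $\Phi$, let
$$\|f\|_\Phi=\max\{|f(x)|:x\in\Phi\cap[-1,2]^d\},$$
and let $\nabla f$ be its gradient within $\Phi$.

**Lemma 2.** *Let $\Phi$ be a grid flat of dimension $a$.*

1. *$\|f\|_\Phi\ge|\nabla f|$.*
2. *If $y_0,\dots,y_a\in\mathbb G$ span $\Phi$, then $\|f\|_\Phi\le H\max_i|f(y_i)|$.*
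3. *If a $k$-piece $P$ spans $\Phi$, then $\|f\|_\Phi\le(2\sqrt d/\delta_a)\max_P|f|$.*

*Proof.* All three statements are trivial for $a=0$. For the first, the unit ball of $\Phi$ about a grid point lies in $[-1,2]^d$.

For the second, choose $a$ coordinates on which the projection of $\Phi$ is injective. Each barycentric coordinate of a point of $\Phi\cap[-1,2]^d$ is a ratio of two $a\times a$ determinants. In absolute value, the numerator is at most $a!\,3^a$ and the denominator is at least $2^{-ab}$. So the absolute values of the $a+1$ barycentric coordinates sum to at most $H$.

For the third, let $z$ be the center of the ball in $P$. Then $\max_P|f|\ge|f(z)|+\delta_a|\nabla f|$, and every point of $[-1,2]^d$ is within distance $2\sqrt d$ of $z$. ∎

**Lemma 3** (Rounding). *Let $Q\subset[0,1]^d$ be a convex subset of a grid flat $\Phi$ of dimension $a\ge1$. Suppose that $Q$ contains a ball of $\Phi$ of radius $\eta=\delta_a\delta_{a-1}^{4d}$. Then, for every $y\in Q$, there is a $(k+1)$-piece in $Q$ whose points differ from $y$ by at most $\delta_0$ in every entry.*

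*Proof.* Put $\nu=\delta_0\eta/(4d)$. By (2), $\nu\ge\delta_a(k+1)$. Shrink the ball toward $y$ by the factor $\delta_0$. The result is a ball in $Q$ of radius $4d\nu$, whose points differ from $y$ by at most $\delta_0$ in every entry. Take a concentric regular simplex of circumradius $2d\nu$. Its inradius is at least $2\nu$.

Let $y_0,\dots,y_a\in\mathbb G$ span $\Phi$, and let $s=B(k+1)-b$. The points
$$y_0+2^{-s}\sum_i n_i(y_i-y_0),\qquad n_i\in\mathbb Z,$$
belong to $\Phi\cap2^{-B(k+1)}\mathbb Z^d$. They approximate every point of $\Phi$ to within
$$d^22^{-s}=d^22^b\delta_d(k+1)^2\le\delta_d(k+1)\le\nu .$$
Move each vertex of the simplex to such a point. The new simplex stays in the shrunken ball. Its support function decreases by at most $\nu$ in each unit direction, so it contains a ball of radius $\nu$. ∎

### 5.2 Resiliency

We first record a certificate for the thinness of an intersection.

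**Lemma 4.** *Let $Q\ne\varnothing$ be the intersection of finitely many polytopes $C_S$ in a flat $\Phi$ of dimension $a\ge1$. Let $\rho\ge0$ be the largest radius of a ball of $\Phi$ in $Q$. Then there are $s\le a+1$ indices $S_1,\dots,S_s$ and affine functions $g_1,\dots,g_s$ on $\Phi$ such that*
$$g_l\ge0\text{ on }C_{S_l},\qquad\sum_lg_l\equiv(a+1)\rho,\qquad|\nabla g_1|\ge1 .$$

*Proof.* Describe each $C_S$ by inequalities $f\ge0$ with $|\nabla f|=1$. Then $\rho$ is the value of the linear program that maximizes $t$ subject to $f(x)\ge t$ for all these $f$. A basic optimal dual solution has at most $a+1$ positive weights $\mu_l$, with $\sum\mu_l=1$ and $\sum\mu_lf_l\equiv\rho$. List the largest weight first and put $g_l=(a+1)\mu_lf_l$. ∎

The next lemma is the main step of the upper bound.

**Lemma 5.** *Let $P_0$ and $P_j$, $j\in J_0$, be $k$-pieces, where $|J_0|\ge(2d-2)F+1$. Let $u(x)=\pm x_p$. Suppose that $u\le\lambda$ on every $P_j$, $j\in J_0$, and that $u(x_0)\ge\lambda+\delta_0$ for some $x_0\in P_0$. Then*
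$$\bigcap_{|S|\le F}\operatorname{Conv}\Big(P_0\cup\bigcup_{j\in J_0\setminus S}P_j\Big)$$
*contains a $(k+1)$-piece on which $|u-\lambda|\le\delta_0$.*

*Proof.* Call a grid flat of dimension $a\ge1$ *crowded* if it contains $P_0$ and at least $\max\{2a-2,1\}F+1$ of the pieces $P_j$, $j\in J_0$. The whole space is crowded. Let $\Phi$ be a crowded flat of least dimension $a$, and let $J\subset J_0$ index the pieces inside it. For $|S|\le F$, put
$$C_S=\operatorname{Conv}\Big(P_0\cup\bigcup_{j\in J\setminus S}P_j\Big),\qquad Q=\bigcap_SC_S .$$
The set $Q$ contains $P_0$ and lies in the intersection of the statement. It suffices to find a convex subset of $Q$ that satisfies the hypothesis of Lemma 3 and contains a point with $u=\lambda$.

*Case 1: $a\le2$.* Project each $P_j$, $j\in J$, from $x_0$ onto $\Phi\cap\{u=\lambda\}$, which is a line or a point. The image is a compact interval $I_j\subset\operatorname{Conv}(\{x_0\}\cup P_j)$.

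Some $I_{j^*}$ lies in the convex hull of the remaining intervals whichever $F$ intervals are deleted. For $a=1$ this is clear. For $a=2$, let $\alpha$ be the $(F+1)$-th smallest left endpoint and $\beta$ the $(F+1)$-th largest right endpoint. At most $2F$ intervals start before $\alpha$ or end after $\beta$. Since $|J|\ge2F+1$, some $I_{j^*}$ lies in $[\alpha,\beta]$, as required.

It follows that $Q'=\operatorname{Conv}(P_0\cup I_{j^*})\subset Q$. This set contains points with $u=\lambda$ and lies in the grid flat $\Phi'=\operatorname{aff}(P_0\cup P_{j^*})$, of dimension $a'\in\{1,2\}$. Let $\rho$ be the largest radius of a ball of $\Phi'$ in $Q'$. Lemma 4, applied to the single polytope $Q'$, gives an $f$ with $|\nabla f|\ge1$ and $|f|\le3\rho$ on $Q'$.

For $y\in P_{j^*}$ we have $u(x_0)-u(y)\le1$, so $x_0+\delta_0(y-x_0)\in Q'$. Hence $|f|\le6\rho/\delta_0$ on $P_0\cup P_{j^*}$. The flat $\Phi'$ is spanned by grid points of $\operatorname{aff}P_0$ and $\operatorname{aff}P_{j^*}$, so Lemma 2 gives
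$$1\le\|f\|_{\Phi'}\le H\cdot\frac{2\sqrt d}{\delta_{a'}}\cdot\frac{6\rho}{\delta_0}\le\frac{\rho}{\delta_{a'}\delta_0^3}.$$
Thus $\rho\ge\delta_{a'}\delta_{a'-1}^{4d}$, and Lemma 3 applies to $Q'$.

*Case 2: $a\ge3$.* Take one point from each $P_j$, $j\in J$, together with $F$ copies of $x_0$. These are at least $(a+1)F+1$ points, so their safe kernel contains a point $y$ by Lemma 1. Then $y\in Q$, and deleting the copies of $x_0$ shows that $u(y)\le\lambda$. The segment $[x_0,y]\subset Q$ therefore has a point with $u=\lambda$.

Put $\zeta=\delta_{a-1}$, and let $\rho$ be the largest radius of a ball of $\Phi$ in $Q$. It remains to prove
$$\rho\ge\delta_a\zeta^{4a}.\tag{3}$$

A *certificate* of size $s\le a+1$ and error $\sigma$ is a list of pairs $(S_l,g_l)$, $1\le l\le s$, such that
$$g_l\ge0\text{ on }C_{S_l},\qquad\Big\|\sum_lg_l\Big\|_\Phi\le\sigma,\qquad\|g_1\|_\Phi\ge1 .$$

**Claim.** *If a certificate has size $s$ and error $\sigma<\delta_a\zeta^3$, then $s\ge3$, and there is a certificate of size $s-1$ and error $\sigma\zeta^{-4}$.*

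Let $J'=J\setminus\bigcup_lS_l$. This set is nonempty, since $|J|>(2a-2)F\ge(a+1)F$. Call $P_0$ and the pieces $P_j$, $j\in J'$, the *surviving* pieces. They lie in every $C_{S_l}$, so $0\le g_l\le\sigma$ on them for all $l$.

No surviving piece has dimension $a$, since Lemma 2(3) would then give $\|g_1\|_\Phi\le2\sqrt d\,\sigma/\delta_a<1$. Consequently, Lemma 2(3) applies to each of them with a radius of at least $\zeta$, and
$$|g_l|\le\sigma\zeta^{-2}\quad\text{at every grid point of the affine hull of a surviving piece.}\tag{4}$$

Let $\Phi'$ be the flat spanned by the surviving pieces and $a'$ its dimension. It is a grid flat, and $a'\ge1$ because $x_0$ lies in no $P_j$ with $j\in J'$. Choose an affine basis $y_0,\dots,y_{a'}$ of $\Phi'$ among the grid points in (4). If $a'=a$, then Lemma 2(2) gives $\|g_1\|_\Phi\le\sigma\zeta^{-3}<1$. Hence $a'<a$.

Suppose that $s\le a-a'+1$. Then
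$$|J'|\ge(2a-2)F+1-(a-a'+1)F=(a+a'-3)F+1\ge\max\{2a'-2,1\}F+1,$$
where the last step uses $a\ge a'+1$ if $a'\ge2$, and $a\ge3$ if $a'=1$. So $\Phi'$ is crowded, contrary to the choice of $\Phi$. Therefore $s\ge a-a'+2\ge3$.

Extend $y_0,\dots,y_{a'}$ by grid points to an affine basis of $\Phi$. Let $\tilde g_l$ be the affine function that agrees with $g_l$ at $y_0,\dots,y_{a'}$ and vanishes at the added points. By (4) and Lemma 2(2), $\|\tilde g_l\|_\Phi\le\sigma\zeta^{-3}$.

The $s-1$ functions $g_l-\tilde g_l$, $l\ge2$, vanish on $\Phi'$. Such functions form a space of dimension $a-a'<s-1$. Hence there are coefficients $\beta_l\in[-1,1]$, one of them equal to $1$, with
$$\sum_{l\ge2}\beta_lg_l=\sum_{l\ge2}\beta_l\tilde g_l .$$
Keep $g_1$, replace $g_l$ by $(1-\beta_l)g_l$ for $l\ge2$, and drop one pair with $\beta_l=1$. This gives a certificate of size $s-1$ and error at most $\sigma+a\sigma\zeta^{-3}\le\sigma\zeta^{-4}$, proving the claim.

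If (3) fails, Lemmas 4 and 2(1) give a certificate of size at most $a+1$ and error less than $\delta_a\zeta^{4a-1}$. After at most $a-1$ applications of the claim, its size is at most $2$ and its error is still less than $\delta_a\zeta^3$. This contradicts the claim. So (3) holds, and Lemma 3 applies to $Q$. ∎

The bound (3) is linear in $\delta_a$. Only the thickness of lower-dimensional pieces is raised to a power. This is why $\log(1/\delta_a(k))$ can grow polynomially in $k$.

**Theorem 2** (Agreement with short words). *Let $d\ge2$. Suppose that the network is $((2d-1)F+1)$-robust, has at most $n$ agents, and is under an $F$-local attack. With Algorithm 1, validity holds, and the projection of $\Omega(k)$ on every coordinate axis has length at most*
$$(3/4)^{\lfloor k/(6dn)\rfloor}.$$
*In particular, for $0<\varepsilon<1$, the benign agents are in $\varepsilon$-agreement from time $K=6dn\lceil\log_{4/3}(1/\varepsilon)\rceil$ on. Up to that time, every message has $O_d\big((b+K)K^d\big)$ bits.*

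*Proof.* Validity is Proposition 1. Suppose that all projections have length at most $W=(3/4)^m$ at the start of epoch $m$, which holds for $m=0$. Fix $p$, and let $I$ be an interval of length $W$ containing the $p$-th projection.

The closed middle third of $I$ contains an integer multiple $\tau$ of $W/3$. This number belongs to $\mathcal T$ in one of the blocks $(p,o)$. Every point of $I$ is within $2W/3$ of $\tau$ and at least $4W/3$ from the rest of $\mathcal T$. In this block, each benign agent therefore minimizes $\max_{x\in P}|x_p-\tau|$. This quantity never increases, because the agent may keep its piece.

Put $\theta=W/(12n)$, and note that $\delta_0(k)\le\theta$. After $t$ steps of the block, let $U_t$ be the set of benign agents whose piece has a point with $x_p>\tau+t\theta$. Let $D_t$ be the set of those whose piece has a point with $x_p<\tau-t\theta$. Then $U_{t+1}\cup D_{t+1}\subset U_t\cup D_t$. We show that the inclusion is strict whenever $t<n$ and both $U_t$ and $D_t$ are nonempty.

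Suppose first that some agent belongs to both sets. Its piece has positive dimension and contains a point with $x_p=\tau$. Lemma 3, applied to this piece, gives a candidate on which $|x_p-\tau|\le\theta$. So the agent leaves the union.

Otherwise the two sets are disjoint. By robustness, and up to symmetry, some $i\in U_t$ has at least $(2d-2)F+1$ benign neighbors outside $U_t$. Their pieces satisfy $x_p\le\lambda:=\tau+t\theta$. If $x_p\le\lambda+\theta$ on the piece of $i$, then $i$ leaves the union, since $i\notin D_t$. If not, Lemma 5 gives a candidate in $\Gamma^i(k)$ on which $|x_p-\lambda|\le\theta$, and again $i$ leaves the union.

Thus $U_t$ or $D_t$ is empty for some $t\le n$. At that time the $p$-th projection has length at most $2W/3+n\theta=3W/4$, and it cannot grow afterwards. This proves the stated rate.

The sets $\Omega(k)$ are nested and compact, and their diameters tend to zero, so agreement follows. Finally, a message consists of at most $d(d+1)$ numbers with $B(k)$ fractional digits each, and $B(K)=O_d((b+K)K^d)$. ∎

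## 6. Necessity of the Robustness Condition

We now show that one unit less of robustness can force exponentially long words.

**Theorem 3** (Exponential words). *For every $d\ge3$ there are constants $C_d$ and $b_d$ with the following property. For all integers $F,L\ge1$, there exist*

- *an undirected $((2d-1)F)$-robust network with at most $C_dFL$ agents,*
- *initial states in $[0,1]^d\cap2^{-b_d}\mathbb Z^d$, and*
- *an attack by $F$ faulty agents,*

*such that, in any execution of any kernel protocol, two benign agents whose last entries are $0$ and $1$ do not move as long as all benign polytopes have word length at most $2^L$.*

The construction starts many agents at one common point. An agent may choose how far to move from that point, but a follower starting at the same point sees only the direction of the move. The directions will be forced to carry out repeated squaring.

### 6.1 A squaring configuration

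Put $e=d-1\ge2$, and let $\mathbf e_1,\dots,\mathbf e_e$ be the standard basis of $\mathbb R^e$. Define
$$\Pi=\{0,1\}^e\times\{-1,0,1,2\}^e,\qquad T_\nu=2^{-d2^\nu}\quad(\nu\ge0),$$
so that $T_{\nu+1}=T_\nu^2$. For $(\alpha,\gamma)\in\Pi$, let
$$p_\nu(\alpha,\gamma)=\alpha+T_\nu(\gamma-\alpha).$$
With $g_i=(2\alpha_i-1)\mathbf e_i$, the *parents* of $(\alpha,\gamma)$ are the $2e$ distinct pairs
$$(\alpha,\alpha+g_i)\quad\text{and}\quad(\alpha-g_i,\gamma),\qquad1\le i\le e .$$
They all belong to $\Pi$, because subtracting $g_i$ flips the $i$-th entry of $\alpha$.

**Lemma 6.** *For $\pi\in\Pi$ and $\nu\ge0$, there is a basis $v_1,\dots,v_e$ of $\mathbb R^e$ such that the values of $p_\nu$ at the parents of $\pi$ are*
$$p_{\nu+1}(\pi)-T_\nu v_i\quad\text{and}\quad p_{\nu+1}(\pi)+(1-T_\nu)v_i,\qquad1\le i\le e .$$

*Proof.* Write $\pi=(\alpha,\gamma)$ and $T=T_\nu$, and put $v_i=-g_i+T(\gamma-\alpha)$. Then
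$$p_\nu(\alpha,\alpha+g_i)=\alpha+Tg_i=\alpha+T^2(\gamma-\alpha)-Tv_i,$$
$$p_\nu(\alpha-g_i,\gamma)=\alpha+Tg_i+v_i .$$
These are the stated formulas. If $\sum\mu_iv_i=0$, then
$$\|\mu\|_1=\Big|\sum_i\mu_i\Big|\,T\,\|\gamma-\alpha\|_1\le2e\,2^{-d}\|\mu\|_1\le\tfrac12\|\mu\|_1,$$
so $\mu=0$. ∎

### 6.2 The network

Let $h$ be given by Theorem 1 for the alphabet $\Pi$. Put $M=L+h$ and $r=(2d-1)F=(2e+1)F$.

A *site* is a pair $s=(w,\sigma)\in\Pi^h\times\{0,1\}$. Its *layer* is $\sigma$, and its position is
$$z_s=\Big(\sum_{j=1}^hp_0(w_j),\ \sigma\Big)\in2^{-d}\mathbb Z^d .$$
For a line $\ell$, let $t_\ell\in\{1,\dots,h\}$ be its number of stars, and let $c_\ell$ be the sum of $p_0$ over its other letters. For $s=(w,\sigma)$, define
$$q(s,\ell,\nu,\pi)=\big(c_\ell+t_\ell\,p_\nu(\pi),\ 1-\sigma\big).$$
In particular, $q(s,\ell,0,\pi)$ is the position of the site $(\ell(\pi),1-\sigma)$.

The benign agents are partitioned into *groups*, each of which is a clique. At each site $s=(w,\sigma)$ there are the following groups, all initialized at $z_s$:

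- one *output group* $O(s)$;
- one group $G(s,\ell,\nu,\pi)$ for every line $\ell$, level $1\le\nu\le M$, and $\pi\in\Pi$.

For level $0$, we use $G(s,\ell,0,\pi)$ as another name for $O(\ell(\pi),1-\sigma)$.

Every group has one or more *input lists*, each consisting of $2e$ groups.

- For $\nu\ge1$, the single list of $G(s,\ell,\nu,\pi)$ consists of the groups $G(s,\ell,\nu-1,\pi')$, where $\pi'$ is a parent of $\pi$.
- The group $O(s)$ has one list for every line $\ell$. It consists of the groups $G(s,\ell,M,\pi')$, where $\pi'$ is a parent of $\pi^*=(0,\mathbf e_1)$.

For each of its lists, a group contains $2r$ *readers*, divided into bundles of size $F$. Each bundle is completely joined to $F$ *sources* in each of the $2e$ listed groups. Every benign agent is either a reader in exactly one bundle or a source for exactly one bundle. Outside its own group, a reader thus has $F$ benign neighbors in each listed group, and a source has $F$ benign neighbors in total.

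Finally, add $F$ faulty agents adjacent to all other agents. There are $O_d(L)$ groups. Each has $O_d(1)$ lists and appears in $O_d(1)$ lists, so $N=O_d(FL)$.

**Lemma 7.** *The network is $r$-robust.*

*Proof.* Suppose that $\mathcal V_1,\mathcal V_2$ are disjoint and nonempty, and that each of their agents has fewer than $r$ neighbors outside its own set. Each set contains a benign agent, since a set containing a faulty agent misses fewer than $r$ agents altogether.

If $\mathcal V_1$ meets a group, it misses fewer than $r$ members of that clique, and the same holds for $\mathcal V_2$. Groups have at least $2r$ members. Hence no group meets both sets, and both sets have more than $r$ agents. It follows that neither contains a faulty agent.

Suppose that $\mathcal V_1$ meets a group, and fix one of the group's lists. Then $\mathcal V_1$ contains a reader for this list. That reader has $F$ faulty neighbors outside $\mathcal V_1$ and $2eF$ neighbors in the listed groups. Since $(2e+1)F=r$, some listed group meets $\mathcal V_1$.

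Following the lists down to level $0$, we see that $\mathcal V_1$ meets some output group. We also see that, if $\mathcal V_1$ meets $O(w,\sigma)$, then for every line $\ell$ it meets $O(\ell(\pi),1-\sigma)$ for some $\pi$. So $\mathcal V_1$ meets output groups in both layers, and every line has a member $w$ such that $O(w,0)$ meets $\mathcal V_1$. The same is true of $\mathcal V_2$.

Color $w\in\Pi^h$ according to whether $O(w,0)$ meets $\mathcal V_1$. No line is monochromatic, contradicting Theorem 1. ∎

### 6.3 Proof of Theorem 3

The first $e$ entries of the initial states lie in $[-h,2h]$. Adding $h$ to them and dividing by a fixed power of two puts the initial states in $[0,1]^d$, with $b_d=O_d(1)$ digits. This affine map preserves (1), and its inverse has integer coefficients, so the inverse does not increase word lengths. We may therefore work in the original coordinates.

The faulty agents send each benign agent a copy of its own polytope. We prove by induction on time that, as long as all benign word lengths are at most $2^L$:

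1. every agent of $O(s)$ holds $\{z_s\}$;
2. every agent of $G(s,\ell,\nu,\pi)$ holds a subset of the ray from $z_s$ through $q(s,\ell,\nu,\pi)$.

Both statements hold initially. For $\nu=0$, statement 2 follows from statement 1.

For a source, delete in (1) its $F$ benign neighbors outside its group. All remaining polytopes lie in the ray or the point assigned to its group. Hence so does its next polytope.

Consider a reader of $G(s,\ell,\nu,\pi)$ with $\nu\ge1$. Put $q=q(s,\ell,\nu,\pi)$, and take the basis $v_1,\dots,v_e$ of Lemma 6 for $\pi$ and $\nu-1$. Write points of $\mathbb R^d$ as
$$z_s+\xi_0(q-z_s)+\sum_{i=1}^e\xi_i\,(v_i,0).$$
Every polytope that the reader holds or receives has $\xi_0\ge0$. Those from its own group and from the faulty agents have $\xi_1=\dots=\xi_e=0$.

For each $i\ge1$, only two listed groups can have $\xi_i\ne0$. By Lemma 6, one of them has $\xi_i\le0$ and the other has $\xi_i\ge0$. Deleting the $F$ neighbors in the first group gives $\xi_i\ge0$ on the kernel (1), and deleting those in the second gives $\xi_i\le0$. So the kernel lies in the ray from $z_s$ through $q$. This proves statement 2.

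For a reader of $O(s)$ associated with the line $\ell$, the same argument puts the kernel in the ray from $z_s$ through $q=q(s,\ell,M+1,\pi^*)$. Suppose that its next polytope has a vertex
$$z=z_s+\xi(q-z_s),\qquad\xi>0,$$
and let $D$ be a positive integer with $Dz\in\mathbb Z^d$. The last entry of $z$ is $\xi$ or $1-\xi$, and it lies in $[0,1]$ by Proposition 1. Hence $D'=D\xi$ is an integer with $1\le D'\le D$, and
$$D'q=Dz-(D-D')z_s\in2^{-d}\mathbb Z^d .$$
The first entry of $q$ is $t_\ell T_{M+1}$ plus a multiple of $2^{-d}$. Therefore $2^dD't_\ell T_{M+1}$ is a positive integer, which gives
$$\log_2D\ge d\,2^{L+h+1}-d-\log_2h>2^L .$$
This is excluded. So the reader keeps $\{z_s\}$, proving statement 1.

One output agent from each layer gives the two agents of the theorem. ∎

**Remark 3.** The faulty agents serve only to raise the robustness. Without them, the same proofs give a $((2d-2)F)$-robust network with the same lower bound. Thus exponential words can be forced merely by guarding against $F$ faults that never occur.

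Theorems 2 and 3 together give the threshold.

**Theorem 4.** *Fix $d\ge3$, $F\ge1$ and $r\ge1$, and either of the two attack models. The following are equivalent.*

1. *For all $n$, $b$ and $0<\varepsilon<1$, some kernel protocol reaches $\varepsilon$-agreement on every $r$-robust network with at most $n$ agents, for all initial states in $\mathbb G$, using word length bounded by a fixed polynomial in $n$, $b$ and $\log(1/\varepsilon)$.*
2. *$r\ge(2d-1)F+1$.*

*Proof.* If $r\ge(2d-1)F+1$, apply Theorem 2. Otherwise the networks of Theorem 3 are $r$-robust. With $b=b_d$ and $\varepsilon=1/2$, they force word length greater than $2^{\lfloor n/(C_dF)\rfloor}$ for all $n\ge C_dF$. ∎

## 7. Numerical Example

We illustrate the threshold by an exact calculation with $d=3$ and $F=1$. An agent at the origin sees its neighbors along rays, which we represent by their intersections with the plane $x_3=1$. For $T=T_\nu$, the parents of $\pi^*$ give the four points
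$$(-T,0),\quad(1,0),\quad(0,-T),\quad(T,1-T).$$
Their safe kernel is the crossing of the two diagonals, namely the single point $(T^2,0)$. Starting from $T_0=1/8$, the forced directions need the following numbers of binary digits.

| Level $\nu$ | 0 | 1 | 2 | 10 | 30 |
|---|---|---|---|---|---|
| Digits of $T_\nu$ | 3 | 6 | 12 | 3072 | about $3.2\times10^9$ |

Together with one faulty neighbor, these four benign neighbors correspond to robustness $5$. This is exactly the value $(d+1)F+1$ that suffices in real arithmetic.

Now add a fifth benign neighbor in the direction $(1,1)$, corresponding to robustness $6=(2d-1)F+1$. For every $0<T\le1/8$, the point $(1/4,1/4)$ lies in the convex hull of any four of the five points. In this example the agent has a safe direction with two digits, however small $T$ is. Lemma 5 provides the room for rounding in general.

## 8. Conclusion

For kernel protocols in a fixed dimension $d\ge3$, the robustness needed for exact validity with polynomially long words is $(2d-1)F+1$. For $(d+1)F+1\le r\le(2d-1)F$, consensus is possible in real arithmetic, but some $r$-robust networks force exponentially long words. In the plane the two conditions coincide, and Theorem 2 gives polynomial words under the known condition.

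The lower bound concerns exact validity and explicitly written points. It does not apply to protocols that tolerate a small departure from the convex hull, represent points symbolically, or certify them by means other than (1). The upper bound uses simplices as messages. We have not determined whether a memoryless rule that sends a single point can attain the same threshold, or whether the word length can also be made polynomial in $d$.
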